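# Logarithmically Many Shifted Sweeps for the Mono-Energetic Linear Boltzmann Transport Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised source iteration inverts the transport operator with a shifted total cross-section. In this article we ask what such solves can achieve on their own if the shift may change from one solve to the next. We treat upwind discontinuous Galerkin discretisations of fixed degree $p\ge1$ in two and three dimensions, for a homogeneous, isotropically scattering medium with scattering ratio $c$. The mesh is either shape-regular and polytopal with optically thin cells, or quasi-uniform and simplicial with cells of any thickness. We construct a uniform preconditioner from a geometric sequence of shifts, with no diffusion solve and no coarse mesh. With $N$ discrete ordinates, relative accuracy $\delta$ costs $O\big((N+\log\frac1{1-c})\log\frac1\delta\big)$ single-direction solves. The bound extends to heterogeneous media and anisotropic scattering of bounded contrast. Conversely, in an infinite medium, every method built from single-direction solves with constant shifts and from linear combinations needs at least $\frac1{2\pi^2}\big(\log\frac1{1-c}-O(1)\big)\log\frac1\delta-N$ solves for some source, even if its parameters are chosen adaptively.

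## 1. Introduction

Deterministic transport codes are organised around the *sweep*, which solves the streaming and removal problem in each direction. Source iteration alternates sweeps with evaluations of the scattering term. In a large domain its contraction factor is close to the scattering ratio $c$, so it needs of the order of $(1-c)^{-1}$ sweeps per digit [1].

For discontinuous Galerkin finite element methods (DGFEMs), Houston, Hubbard and Radley [12] analyse a *generalised source iteration*. Its sweep uses the total cross-section $\sigma-\omega\beta$ in place of $\sigma$, where $\beta$ is the scattering cross-section and $\omega\in(0,1)$ is fixed. They observe that the shifted sweep is no more expensive than the original one. For isotropic scattering their best contraction factor is $c/(2-c)$, at $\omega=\frac12$, which roughly halves the iteration count. Krylov acceleration gains a square root, since the scalar flux equation is symmetric with condition number at most $(1-c)^{-1}$.

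The usual way to do better is diffusion synthetic acceleration. Haut, Southworth, Maginot and Tomov [11] and Calloo, Evans, Madiot and Pryer [5] analyse it for DGFEMs with optically thick cells. Schlottbom [18] proves the rate $0.2247c$ for the undiscretised problem on convex domains with constant total cross-section. These results count outer iterations, each of which calls a separate elliptic solver.

Methods that use only transport solves have also been proposed. Transport synthetic acceleration [17, 6] corrects each iterate with a simplified transport problem. Hanshaw, Nowak and Larsen [10] use a *stretched* problem, whose cross-sections are rescaled so as to preserve the diffusion limit. In one dimension, half-range acceleration [19] has spectral radius at most $\frac13$ by Fourier analysis. In two or three dimensions we know of no published bound for such a method that is uniform in the size of the domain and better than a power of $(1-c)^{-1}$. Nor do we know of a lower bound that allows arbitrary shifts.

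In this article we let the parameter $\omega$ of [12] vary, and ask how many solves are then needed. Let $L$ be the diameter of the domain and set
$$\Gamma=\min\{(1-c)^{-1/2},\,1+\sigma L\}.$$
For homogeneous, isotropically scattering media, and under either of the two mesh assumptions in the abstract, we build a uniform preconditioner from $O(\log\Gamma)$ single-direction solves (Theorem 4.6). With $N$ ordinates, a digit therefore costs a bounded number of full sweeps as soon as $N\ge\log\Gamma$. The analysis treats the stretched problems as the levels of a multilevel method, all posed on the same mesh.

We then show that, for fixed $N$ and an infinite medium, the logarithm cannot be removed. A bounded set of shifts and directions even forces a power of $(1-c)^{-1}$ (Theorem 5.1). The logarithmic lower bound carries over to the DGFEM for methods whose parameters remain bounded as the mesh is refined and the domain grows (Corollary 5.2).

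Sections 2 and 3 describe the problem and its discretisation. Section 4 constructs and analyses the solver, and Section 5 proves the lower bounds. Section 6 comments on implementation, and Section 7 lists what remains open.

## 2. Model Problem

Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a bounded polytope of diameter $L$ which lies locally on one side of a Lipschitz graph. Let $\mathbb S$ be the unit sphere, and let $P$ denote the average over directions $\mu\in\mathbb S$. We consider
$$\mu\cdot\nabla u+\sigma u=\beta Pu+f\quad\text{in }\Omega\times\mathbb S,\tag{2.1}$$
with $u$ prescribed on the inflow boundary. Here $\alpha\ge0$ and $\beta>0$ are constants, $\sigma=\alpha+\beta$ and $c=\beta/\sigma$. More general media are treated in Corollary 4.7.

## 3. Discretisation

### 3.1. Spatial discretisation

Let $\mathcal T$ be a partition of $\Omega$ into Lipschitz polytopes $\kappa$, with largest diameter $h$. Let $X$ be the space of discontinuous piecewise polynomials of total degree $p\ge1$, and let $\Pi$ be the $L_2$-projection onto $X$. We write $\|v\|_{\partial\mathcal T}^2=\sum_\kappa\|v|_\kappa\|_{L_2(\partial\kappa)}^2$ and assume that
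$$\|z-\Pi z\|_{\partial\mathcal T}^2\le C_\Pi h^{2k-1}\|\nabla^kz\|^2,\qquad z\in H^k(\Omega),\quad k=1,2.\tag{3.1}$$

For fixed $p$, this is standard if each element is star-shaped with respect to a ball of comparable diameter. On shape-regular simplices $C_\Pi$ is independent of $p$. This follows from the Bramble–Hilbert lemma and the bound $\|\Pi z\|_{L_2(\partial\hat\kappa)}\le C\|z\|_{H^1(\hat\kappa)}$ on the reference simplex, which is uniform in $p$ [15].

We also assume one of the following.

- **(M1)** The cells are optically thin: $\sigma h\le1$.
- **(M2)** The mesh is simplicial, conforming, shape-regular and quasi-uniform. There is no restriction on $\sigma h$.

### 3.2. Angular discretisation

Let $\nu$ be a probability measure on $\mathbb S$, and let $\mathbb V_{\mathbb S}\subset L_2(\nu)$ be a finite-dimensional space containing the constants. Both are assumed invariant under $\mu\mapsto-\mu$. From now on $P$ is the average with respect to $\nu$. Let $\tilde\mu$ be the componentwise projection of $\mu$ onto $\mathbb V_{\mathbb S}$. We assume that
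$$D:=\int\tilde\mu\tilde\mu^\top d\nu=\int\mu\tilde\mu^\top d\nu\ \ge\ d_0I\quad\text{for some }d_0>0.$$
Note that $D\le I$. For vector fields we write $\|g\|_D^2=\int Dg\cdot g\,dx$.

This setting includes the angular DGFEM of [12] on antipodally symmetric cube-sphere meshes. It also includes *discrete ordinates*, the form in which that scheme is implemented in [13]. There $\nu$ has $N$ atoms and $\mathbb V_{\mathbb S}=L_2(\nu)$. A simple example is the set of $2d$ coordinate directions with equal weights, for which $D=I/d$.

Throughout Sections 3 and 4, $C$ denotes constants that depend only on $d_0$, $C_\Pi$ and the shape of $\Omega$, but not its size. Under (M2) they may also depend on $p$ and on the shape-regularity and quasi-uniformity constants.

### 3.3. Discontinuous Galerkin method

For $\mu\in\mathbb S$, let $\partial_-\kappa$ be the inflow boundary of $\kappa$. Let $\lfloor w\rfloor=w^+-w^-$ be the interior minus the exterior trace, with $w^-=0$ on $\partial\Omega$. Define $T_\mu:X\to X$ by
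$$(T_\mu w,v)_\Omega=\sum_\kappa\Big(\int_\kappa(\mu\cdot\nabla w)v+\int_{\partial_-\kappa}|\mu\cdot n|\lfloor w\rfloor v^+\Big).$$
Integration by parts gives $T_\mu^*=T_{-\mu}$.

Equip $\mathbb V=X\otimes\mathbb V_{\mathbb S}$ with the inner product of $L_2(dx\,d\nu)$, and identify $X$ with the functions that do not depend on $\mu$. Define $T:\mathbb V\to\mathbb V$ by $(Tw,v)=\int(T_\mu w,v)_\Omega\,d\nu$, and let $Rv(x,\mu)=v(x,-\mu)$. Then
$$T^*=RTR,\qquad |v|_T^2:=(Tv,v)=\frac12\int\sum_{e}\int_e|\mu\cdot n|\lfloor v\rfloor^2\,d\nu,$$
where $e$ runs over all interior and boundary faces.

The DGFEM for (2.1) is
$$(T+\mathcal C_0)u_h=F,\qquad \mathcal C_0=\sigma I-\beta P,\tag{3.2}$$
where $F\in\mathbb V$ represents the source and the inflow data. We set $|||v|||^2=((T+\mathcal C_0)v,v)$. This dominates $\alpha\|v\|^2+|v|_T^2$, the squared DGFEM-energy norm of [12].

A *directional solve* is an application of $(T_\mu+t)^{-1}$, and a *sweep* is an application of $(T+t)^{-1}$. We call $t$ the *shift*. The sweep of generalised source iteration has $t=\sigma-\omega\beta$.

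Under (M2), inverse inequalities give $\|T_\mu\|\le\tau:=C_{\rm inv}/h$ for all $\mu$, so that $\|T\|\le\tau$. Under (M1) we set $\tau=\infty$. In both cases we define
$$\Lambda(t)=t\min\{t,\tau\},\qquad\text{so that}\qquad t^{-2}+h/t\le C/\Lambda(t)\quad\text{for }0<t\le\sigma.\tag{3.3}$$

**Lemma 3.1.** *For $\psi\in\mathbb V$ and $\chi\in H^1(\Omega)\otimes\mathbb V_{\mathbb S}$,*
$$|(T\psi,\chi)+(\psi,\mu\cdot\nabla\chi)|\le\sqrt2\,|\psi|_T\big(\|\chi-\Pi\chi\|_{\partial\mathcal T}^2+\|\chi\|_{\partial\Omega}^2\big)^{1/2},$$
*where the boundary norms include integration against $\nu$. The same bound holds for each $T_\mu$ separately.*

*Proof.* We have $(T\psi,\chi)=(T\psi,\Pi\chi)$. Fix $\mu$ and integrate by parts on each element. The volume terms cancel, because $\mu\cdot\nabla\psi$ is orthogonal to $\chi-\Pi\chi$. With $\partial_+\Omega$ the outflow boundary, this leaves
$$(T_\mu\psi,\Pi\chi)_\Omega+(\psi,\mu\cdot\nabla\chi)_\Omega=\sum_\kappa\int_{\partial_-\kappa}|\mu\cdot n|\lfloor\psi\rfloor(\Pi\chi-\chi)^++\int_{\partial_+\Omega}|\mu\cdot n|\psi\chi .$$
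Now apply the Cauchy–Schwarz inequality. ∎

## 4. Analysis of the Iterative Solver

### 4.1. Shifted sweeps

For $t>0$ define operators on $X$ by
$$K_t=tP(T+t)^{-1},\qquad H_t=t^2(I-K_t),$$
and write $H_t[v]=(H_tv,v)$. Applying either operator costs one sweep. The factor $t^2$ corresponds to the stretching of [10]: formally, every $H_t$ acts as $-\nabla\cdot D\nabla$ on slowly varying functions. The self-adjointness and positivity in the next lemma are known; see, for example, [5, Lemma 5.3].

**Lemma 4.1.** *The operator $H_t$ is self-adjoint, and $0\le H_t\le\Lambda(t)I$. For $v\in X$ and $\psi=t(T+t)^{-1}v$,*
$$T\psi=t(v-\psi),\qquad H_t[v]=t(T\psi,v)=\|T\psi\|^2+t|\psi|_T^2.\tag{4.1}$$
*Moreover, $H_t\le H_s\le(s/t)^2H_t$ for $t\le s$.*

*Proof.* Self-adjointness follows from $T^*=RTR$ and $PR=RP=P$. Put $w=v-\psi=t^{-1}T\psi$. Then $H_t[v]=t^2(w,v)$, and substituting $v=w+\psi$ gives (4.1). Since $(\psi,v)=\|\psi\|^2+t^{-1}|\psi|_T^2$, we have $K_t\ge0$ and $\|\psi\|\le\|v\|$. The first of these gives $H_t\le t^2I$, and the second gives $H_t\le t\tau I$.

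Finally, differentiate $H_t[v]=t^2\|v\|^2-t^3((T+t)^{-1}v,v)$ and use $t(T^*+t)^{-1}v=R\psi$:
$$\frac d{dt}H_t[v]=t\big(2\|v\|^2-3(\psi,v)+(\psi,R\psi)\big)=t\big((w,v)+(w,Rw)\big).$$
By (4.1), $|(w,Rw)|\le\|w\|^2\le(w,v)$. The derivative therefore lies between $0$ and $2H_t[v]/t$. ∎

### 4.2. Comparison of different shifts

A comparison of consecutive shifts that loses a constant factor would lose a power of $\Gamma$ over all levels. We therefore need estimates whose leading constant is close to one. They are quantitative forms of the diffusion limit of the upwind DGFEM, for which see [9]. For $z\in H_0^1(\Omega)$ set
$$\mathcal E(z)=\|\nabla z\|_D^2+2\sigma\|z-\Pi z\|_{\partial\mathcal T}^2 .$$
Fix a smooth mollifier $\varrho\ge0$ of unit mass, supported in the unit ball, and let $\varrho_r=r^{-d}\varrho(\cdot/r)$.

**Lemma 4.2.** *(a) For $z\in H_0^1(\Omega)$ we have $H_\sigma[\Pi z]\le\mathcal E(z)$.*

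*(b) Let $0<t\le\sigma$, $0<\varepsilon\le1$, $\ell=\Lambda(t)^{-1/2}$ and $r=\ell/\varepsilon^2$. Extend $v\in X$ by zero, and put $v_r=\varrho_r*v$ and $E=H_t[v]$. Then, with norms over $\mathbb R^d$,*
$$\|\nabla v_r\|_D^2\le(1+C\varepsilon)E,\qquad r^2\|\nabla^2v_r\|^2+r^{-2}\|v-v_r\|^2\le CE,\tag{4.2}$$
$$\|v\|^2\le C(L+r)^2E.\tag{4.3}$$

*Proof.* (a) Let $v=\Pi z$ and $\psi=\sigma(T+\sigma)^{-1}v$. By (4.1) and Lemma 3.1,
$$H_\sigma[v]=\sigma(T\psi,z)\le-\sigma(\psi,\mu\cdot\nabla z)+\sqrt2\,\sigma|\psi|_T\|z-\Pi z\|_{\partial\mathcal T}.$$
Since $(v,\mu\cdot\nabla z)=0$, the first term on the right equals $(T\psi,\tilde\mu\cdot\nabla z)$, which is at most $\|T\psi\|\|\nabla z\|_D$. By Cauchy–Schwarz and (4.1), $H_\sigma[v]\le H_\sigma[v]^{1/2}\mathcal E(z)^{1/2}$.

(b) Let $g\in H^1(\mathbb R^d)^d$ and $\chi=\tilde\mu\cdot g$. The boundary is a finite union of Lipschitz graphs, so $\|g\|_{\partial\Omega}^2\le C\|g\|\|\nabla g\|$. Write $v=\psi+t^{-1}T\psi$ as in (4.1). Lemma 3.1 and (3.1) give
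$$\Big|\int v\,\nabla\cdot(Dg)\Big|=|(v,\mu\cdot\nabla\chi)|\le\|T\psi\|\big(\|g\|_D+t^{-1}\|\nabla g\|\big)+C|\psi|_T\big(h\|\nabla g\|^2+\|g\|\|\nabla g\|\big)^{1/2}.$$
Using (4.1), Young's inequality and (3.3), we obtain
$$\Big|\int v\,\nabla\cdot(Dg)\Big|^2\le E\Big((1+\varepsilon)\|g\|_D^2+C\varepsilon^{-1}\ell^2\sum_i\|\partial_ig\|_D^2\Big).$$
Put $W(\xi)=1+\varepsilon+C\varepsilon^{-1}\ell^2|\xi|^2=1+\varepsilon+C\varepsilon^3r^2|\xi|^2$, and choose $\hat g=i\xi\hat v/W$. Then
$$\int\frac{D\xi\cdot\xi}{W(\xi)}\,|\hat v(\xi)|^2\,d\xi\le E.$$

Let $\hat\varrho(r\xi)$ be the multiplier of convolution with $\varrho_r$. It is bounded by one, equals one at the origin and decays rapidly. Hence
$$|\hat\varrho(r\xi)|^2W\le1+C\varepsilon,\qquad r^2|\xi|^2|\hat\varrho(r\xi)|^2W\le C,\qquad|1-\hat\varrho(r\xi)|^2W\le Cr^2|\xi|^2.$$
These bounds give (4.2). The support of $v_r$ has diameter at most $L+2r$, so (4.3) follows from (4.2) and the Poincaré inequality. ∎

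**Lemma 4.3.** *In the notation of Lemma 4.2(b), there is $z\in H_0^1(\Omega)$ such that*
$$\mathcal E(z)\le(1+C\varepsilon)E,\qquad\|v-z\|\le C\varepsilon^{-3}\ell E^{1/2}.$$

*Proof.* To impose the boundary condition we shift the mollifier, a standard device (cf. [7]). There are a smooth vector field $V$ and a radius $r_0\ge L/C$ such that $|\nabla^kV|\le CL^{-k}$ for $k\le2$, $r_0|\nabla V|\le\frac12$, and
$$x+rV(x)+y\notin\Omega\qquad\text{whenever }x\notin\Omega,\ |y|\le r\le r_0.\tag{4.4}$$

To see this, scale to $L=1$. Cover $\partial\Omega$ by finitely many balls $U_i$ such that, within $3U_i$, the domain is the region below a Lipschitz graph in a direction $e_i$. Take smooth cut-offs $\zeta_i\ge0$ supported in $2U_i$ and equal to one on $U_i$, and let $V=M\sum_i\zeta_ie_i$. For small $r$, adding the terms of $rV(x)$ one at a time keeps the point outside $\Omega$. If $x\in U_i$ and $M$ is large, this remains true when $y$ is added to the $i$th term. Points outside $\Omega$ and all the $U_i$ are a fixed distance from $\Omega$. This proves (4.4).

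*Case 1: $r>\varepsilon r_0$.* Take $z=0$. Since $L+r\le Cr/\varepsilon$, the claim follows from (4.3).

*Case 2: $r\le\varepsilon r_0$ and $h\le\varepsilon r$.* Let $z_1(x)=v_r(x+rV(x))$. This function is smooth, and it vanishes outside $\Omega$ by (4.4). For $0\le\theta\le1$, the map $x\mapsto x+\theta rV(x)$ is a diffeomorphism whose derivative is within $\varepsilon/2$ of the identity. The chain rule, integration in $\theta$ and (4.2) give
$$\|\nabla z_1\|_D^2\le(1+C\varepsilon)E,\qquad\|\nabla^2z_1\|\le Cr^{-1}E^{1/2},\qquad\|v-z_1\|\le CrE^{1/2}.$$
Under (M1) take $z=z_1$. By (3.1), $\sigma\|z-\Pi z\|_{\partial\mathcal T}^2\le C\sigma h^3r^{-2}E\le C\varepsilon^2E$.

Under (M2) let $z$ be the continuous piecewise linear interpolant of $z_1$. Then $\Pi z=z$ and
$$h^{-1}\|z-z_1\|+\|\nabla(z-z_1)\|\le Ch\|\nabla^2z_1\|\le C\varepsilon E^{1/2}.$$
In either situation both claims follow.

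*Case 3: $h>\varepsilon r=\ell/\varepsilon$.* Since $\ell\ge1/t$, we have $th>1$. So (M2) holds, with $\tau\le Ct$ and $\tau\ell\le C\varepsilon$. Let $\psi$ be as in (4.1), so that $\|v-\psi\|\le t^{-1}E^{1/2}$. Then
$$|v|_T\le|\psi|_T+\tau^{1/2}\|v-\psi\|\le C(E/t)^{1/2}.$$
Nodal averaging [14] provides $z\in X\cap H_0^1(\Omega)$ with $\|v-z\|^2\le Ch\sum_e\|\lfloor v\rfloor\|_{L_2(e)}^2$. Since $\int|\mu\cdot n|\,d\nu\ge d_0$, it follows from (3.3) that
$$\|v-z\|^2\le Ch|v|_T^2\le C\ell^2E.$$
The function $z$ has no jumps, so $Tz=\tilde\mu\cdot\nabla z$. Therefore
$$\mathcal E(z)^{1/2}=\|Tz\|\le\|T\psi\|+\tau\|\psi-z\|\le(1+C\tau\ell)E^{1/2}\le(1+C\varepsilon)E^{1/2}.\qquad∎$$

**Proposition 4.4.** *(a) For $0<t\le\sigma$ and $0<\lambda\le\Lambda(t)$,*
$$0\le(H_t+\lambda)^{-1}-(H_\sigma+\lambda)^{-1}\le\frac C\lambda\Big(\frac\lambda{\Lambda(t)}\Big)^{1/8}I.$$

*(b) Let $H'_\sigma$ be built on the same space $X$ from another angular discretisation with $D'\ge d_0I$. Then $C^{-1}H_\sigma\le H'_\sigma\le CH_\sigma$.*

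*Proof.* (a) The left inequality follows from $H_t\le H_\sigma$. For $g\in X$, let $v=(H_t+\lambda)^{-1}g$ and $E=H_t[v]$. Then $E\le\|g\|^2/\lambda$ and $\|g-\lambda v\|\le\|g\|$. Apply Lemma 4.3 with $\varepsilon=(\lambda/\Lambda(t))^{1/8}$, and put $w=\Pi z$. Together with Lemma 4.2(a), this gives
$$H_\sigma[w]\le(1+C\varepsilon)E,\qquad\|w-v\|\le C\varepsilon\|g\|/\lambda .$$
By the variational characterisation of the inverse,
$$\begin{aligned}((H_\sigma+\lambda)^{-1}g,g)&\ge2(g,w)-H_\sigma[w]-\lambda\|w\|^2\\&\ge(g,v)-C\varepsilon E+2(g-\lambda v,w-v)-\lambda\|w-v\|^2\\&\ge(g,v)-C\varepsilon\|g\|^2/\lambda .\end{aligned}$$

(b) Given $v\in X$, apply Lemma 4.3 with $t=\sigma$ and $\varepsilon=1$. Since $D'\le d_0^{-1}D$, Lemmas 4.1 and 4.2(a) for the second discretisation give
$$H'_\sigma[v]\le2H'_\sigma[\Pi z]+2\Lambda(\sigma)\|v-z\|^2\le CH_\sigma[v].$$
Now exchange the two discretisations. ∎

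### 4.3. A multi-shift preconditioner

Given $\lambda_*>0$, let $\Lambda_*=\max\{\Lambda(\sigma),\lambda_*\}$ and set
$$J=\lfloor\log_4(\Lambda_*/\lambda_*)\rfloor,\qquad\Lambda_j=4^{j-J}\Lambda_*\quad(0\le j\le J).$$
Thus $\lambda_*\le\Lambda_0<4\lambda_*$. For $1\le j\le J$, define $t_j\le\sigma$ by $\Lambda(t_j)=\Lambda_j$, and let
$$Q_j=I-\Lambda_j^{-1}H_{t_j}.$$
By Lemma 4.1, $0\le Q_j\le I$. Under (M1) we simply have $t_j=2^{j-J}\sigma$ and $Q_j=K_{t_j}$.

For an integer $m\ge1$, the preconditioner is $B=B_J$, where
$$B_0=\Lambda_0^{-1}I,\qquad B_j=\Lambda_j^{-1}I+Q_j^mB_{j-1}Q_j^m.\tag{4.5}$$
This has the additive form of [3], with sweeps in place of grid transfers. Geometric sequences of shifts go back to alternating direction methods [16]. As in the theory of nonconforming V-cycles [4], we require a sufficiently large but fixed number of smoothing steps.

**Theorem 4.5.** *There is an integer $m_0$, depending only on the same quantities as $C$, such that for all $m\ge m_0$ and all $\lambda_*>0$,*
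$$\frac1{Cm}(H_\sigma+\lambda_*)^{-1}\le B\le C(H_\sigma+\lambda_*)^{-1}.$$

*Proof.* The $Q_k$ need not commute, so we compare them with a commuting family. Write
$$H=H_\sigma,\qquad H_k=H_{t_k},\qquad\lambda_k=\Lambda_k/m,\qquad\bar Q_k=e^{-H/\lambda_k},\qquad\Delta_k=Q_k^m-\bar Q_k .$$
Constants in this proof are independent of $m$.

*Step 1: $\|\Delta_k\|\le Cm^{-1/8}$.* On $[0,1]$ we have $|(1-x)^m-e^{-mx}|\le1/m$. Hence $\|Q_k^m-e^{-H_k/\lambda_k}\|\le1/m$.

By Proposition 4.4(a), the operators $Y'=\lambda_k(H_k+\lambda_k)^{-1}$ and $Y=\lambda_k(H+\lambda_k)^{-1}$ differ by at most $Cm^{-1/8}$. Choose $\phi\in C_c^\infty(\mathbb R)$ equal to $e^{1-1/y}$ on $(0,1]$. Then $e^{-H_k/\lambda_k}=\phi(Y')$ and $\bar Q_k=\phi(Y)$. Fourier inversion and the bound $\|e^{isY'}-e^{isY}\|\le|s|\|Y'-Y\|$ give $\|\phi(Y')-\phi(Y)\|\le C\|Y'-Y\|$.

*Step 2: $\|\Delta_k\bar Q_i\|\le C2^{-9(k-i)/8}$ for $i<k$.* Let $\|w\|=1$, and put
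$$v=\bar Q_iw,\qquad g=(H+\lambda_i)v,\qquad v'=(H_k+\lambda_i)^{-1}g.$$
Since $(1+x)e^{-x}\le1$, each of $\|g\|$, $\|Hv\|$ and $\|H_kv'\|$ is at most $\lambda_i$. Using $H_k\le H$ and then Proposition 4.4(a),
$$H_k[v-v']\le((H_k+\lambda_i)v,v)-2(g,v)+(g,v')\le(g,v'-v)\le C\lambda_i(\lambda_i/\lambda_k)^{1/8}.$$
On $[0,1]$ we have $0\le1-(1-x)^m\le\min\{mx,\sqrt{mx}\}$. Splitting $v=v'+(v-v')$ therefore gives
$$\|(I-Q_k^m)v\|\le\frac{\|H_kv'\|}{\lambda_k}+\Big(\frac{H_k[v-v']}{\lambda_k}\Big)^{1/2}\le C\Big(\frac{\lambda_i}{\lambda_k}\Big)^{9/16}.$$
Also $\|(I-\bar Q_k)v\|\le\|Hv\|/\lambda_k\le\lambda_i/\lambda_k$. The claim follows, since $\lambda_i/\lambda_k=4^{i-k}$.

*Step 3: comparison of the two recursions.* For $f\in X$, let $f_J=\bar f_J=f$, $f_{j-1}=Q_j^mf_j$ and $\bar f_{j-1}=\bar Q_j\bar f_j$. Put $a_j=\Lambda_j^{-1/2}\|f_j\|$ and $\bar a_j=\Lambda_j^{-1/2}\|\bar f_j\|$. By (4.5), $(Bf,f)=\sum_ja_j^2$. By induction,
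$$f_j-\bar f_j=\sum_{k=j+1}^J\bar Q_{j+1}\cdots\bar Q_{k-1}\Delta_kf_k ,$$
where the product is empty for $k=j+1$.

The $\bar Q_i$ are commuting contractions. Each operator in the sum therefore has norm at most $\|\Delta_k\|$. For $k\ge j+2$, its norm is also at most $\|\bar Q_{j+1}\Delta_k\|=\|\Delta_k\bar Q_{j+1}\|$. Steps 1 and 2 give
$$|a_j-\bar a_j|\le\sum_{k>j}b_{k-j}a_k,\qquad b_n=C\min\{2^nm^{-1/8},\,2^{-n/8}\}.$$
By dominated convergence there is $m_0$ such that $\sum_{n\ge1}b_n\le\frac12$ for $m\ge m_0$. Young's convolution inequality then gives $\|a-\bar a\|_2\le\frac12\|a\|_2$, and so
$$\tfrac49\|\bar a\|_2^2\le(Bf,f)\le4\|\bar a\|_2^2 .$$

*Step 4: the commuting recursion.* We have $\|\bar a\|_2^2=(b(H)f,f)$, where
$$b(x)=\sum_{j=0}^J\Lambda_j^{-1}e^{-2m\theta_jx/\Lambda_j},\qquad\theta_J=0,\qquad\tfrac14\le\theta_j\le\tfrac13\ \text{ for }j<J.$$
The spectrum of $H$ lies in $[0,\Lambda_J]$; let $x$ belong to this interval. The terms with $\Lambda_j\ge x$ sum to at most $\frac43/\max\{x,\Lambda_0\}$. The other terms occur only if $x>\Lambda_0$, and they sum to at most $x^{-1}\sum_j(x/\Lambda_j)e^{-x/(2\Lambda_j)}\le C/x$. Thus $b(x)\le C/(x+\Lambda_0)$.

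For a lower bound, keep only the first term with $\Lambda_j\ge mx$, or the term $j=J$ if there is none. This term is at least $e^{-2/3}/\max\{\Lambda_0,4mx\}$. Since $\lambda_*\le\Lambda_0<4\lambda_*$, the theorem follows. ∎

### 4.4. Solution of the transport problem

Let $A=T+\sigma$ and $Z=I-cK_\sigma$. In terms of the scalar flux $\varphi=Pu_h$, problem (3.2) is equivalent to
$$Z\varphi=PA^{-1}F,\qquad u_h=A^{-1}(F+\beta\varphi).\tag{4.6}$$
We write $\|g\|_Z^2=\beta(Zg,g)$. When $\alpha>0$, we denote by $\|\cdot\|_*$ the norm dual to $|||\cdot|||$.

**Theorem 4.6.** *Assume (3.1) and either (M1) or (M2). Build $B$ from the $2d$ coordinate directions, with $m=m_0$ and*
$$\lambda_*=\max\big\{\alpha\sigma,\ \min\{L^{-2},\Lambda(\sigma)\}\big\}.$$
*Then the spectrum of $\sigma^2BZ$ lies in $[C^{-1},C]$, and applying $B$ takes at most $4dm_0\log_2\Gamma$ directional solves.*

*Let $\varphi^{(n)}$ be the conjugate gradient iterates for (4.6), preconditioned by $B$ and started from zero, and let $u_h^{(n)}=A^{-1}(F+\beta\varphi^{(n)})$. Then*
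$$|||u_h-u_h^{(n)}|||\le\|\varphi-\varphi^{(n)}\|_Z\le2e^{-n/C}\|\varphi\|_Z .$$
*If $\alpha>0$, then also $\|\varphi\|_Z\le\|F\|_*$. With $N$ discrete ordinates and $0<\delta\le\frac12$, the accuracy $\|\varphi-\varphi^{(n)}\|_Z\le\delta\|\varphi\|_Z$ is reached within*
$$C(N+\log\Gamma)\log(1/\delta)$$
*directional solves.*

*Proof.* We have $\sigma^2Z=\alpha\sigma I+cH_\sigma$ and $(1-c)H_\sigma\le\alpha\sigma I$. Hence
$$\tfrac12(H_\sigma+\alpha\sigma)\le\sigma^2Z\le H_\sigma+\alpha\sigma .$$
By (4.3) with $t=\sigma$ and $\varepsilon=1$, we have $H_\sigma\ge C^{-1}\min\{L^{-2},\Lambda(\sigma)\}I$. So $\sigma^2Z$ is spectrally equivalent to $H_\sigma+\lambda_*$, and in particular is invertible even if $\alpha=0$. Proposition 4.4(b) and Theorem 4.5 now give the spectral bound, and with it the convergence rate.

Applying $B$ takes $2m_0J$ sweeps in $2d$ directions. Moreover,
$$4^J\le\Lambda_*/\lambda_*\le\min\big\{\sigma/\alpha,\ \max\{1,\sigma^2L^2\}\big\}\le\Gamma^2 .$$
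Applying $Z$ takes one sweep of the original discretisation. This proves the operation counts.

For $g\in X$, the function $e=\beta A^{-1}g$ satisfies $Pe=(I-Z)g$. Therefore
$$|||e|||^2=\beta(g-Pe,Pe)=\beta(Zg,(I-Z)g)\le\|g\|_Z^2.\tag{4.7}$$
Taking $g=\varphi-\varphi^{(n)}$ gives the bound on the angular flux error. Finally, $\|\varphi\|_Z^2=(F,R\,\beta A^{-1}\varphi)$, and $R$ preserves $|||\cdot|||$. So (4.7) gives $\|\varphi\|_Z\le\|F\|_*$. ∎

Every shift used satisfies $\alpha<t_j\le\sigma$, because $t_j^2\ge\Lambda_j>\alpha\sigma$. Each sweep in the solver is thus a sweep of generalised source iteration, with parameter $\omega_j=(\sigma-t_j)/\beta\in[0,1)$.

We now replace $\mathcal C_0$ by a self-adjoint collision operator $\mathcal C$ on $\mathbb V$ which satisfies
$$\vartheta\,\mathcal C_0\le\mathcal C\le\mathcal C_0\qquad\text{for some }\vartheta\in(0,1].\tag{4.8}$$
For an exactly integrated kernel $\theta(x,\mu\cdot\mu')$, the collision operator at each point is diagonal in spherical harmonics. Condition (4.8) then holds if the absorption cross-section lies in $[\vartheta\alpha,\alpha]$ and the remaining eigenvalues lie in $[\vartheta\sigma,\sigma]$. No smoothness in $x$ is needed.

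**Corollary 4.7.** *In the setting of Theorem 4.6, assume $\alpha>0$ and (4.8), and let $(T+\mathcal C)u=F$. Starting from $u^0=\varphi^0=0$, repeat the following steps.*

1. *Set $F^n=F+(\mathcal C_0-\mathcal C)u^n$.*
2. *Obtain $\varphi^{n+1}$ by $\lceil C\log(8/\vartheta)\rceil$ preconditioned conjugate gradient steps for $Z\varphi=PA^{-1}F^n$, started from $\varphi^n$.*
3. *Set $u^{n+1}=A^{-1}(F^n+\beta\varphi^{n+1})$.*

*Then $|||u-u^n|||\le\vartheta^{-1}(1-\vartheta/2)^n\|F\|_*$.*

*Proof.* Let $x_n=\max\{|||u-u^n|||,\ \|Pu-\varphi^n\|_Z\}$ and $\hat u=(T+\mathcal C_0)^{-1}F^n$. The difference $u-\hat u$ solves (3.2) with right-hand side $(\mathcal C_0-\mathcal C)(u-u^n)$, whose dual norm is at most $(1-\vartheta)x_n$. By coercivity and Theorem 4.6, both $|||u-\hat u|||$ and $\|Pu-P\hat u\|_Z$ are at most $(1-\vartheta)x_n$.

The inner iteration starts with error at most $2x_n$ and reduces it by the factor $\vartheta/4$. By (4.7),
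$$|||\hat u-u^{n+1}|||\le\|P\hat u-\varphi^{n+1}\|_Z\le\vartheta x_n/2 .$$
Hence $x_{n+1}\le(1-\vartheta/2)x_n$. Finally, $|||u|||\le\vartheta^{-1}\|F\|_*$ and $\|Pu\|_Z\le\|F\|_*+(1-\vartheta)|||u|||$, so $x_0\le\vartheta^{-1}\|F\|_*$. ∎

**Remark 4.8.** Suppose that only (3.1) holds and that $\sigma h>1$. We may build $B$ under (M1), with $1/h$ in place of $\sigma$ and $\lambda_*=\max\{\alpha\sigma,L^{-2}\}$. Lemma 4.1 gives $H_{1/h}\le H_\sigma\le(\sigma h)^2H_{1/h}$. The iteration count of Theorem 4.6 then grows by at most a factor $C\sigma h$.

## 5. Lower Bounds

We first work on $\mathbb R^d$, without spatial discretisation, and scale so that $\sigma=1$. Take antipodally symmetric ordinates $\mu_1,\dots,\mu_N$ with positive weights satisfying $\sum w_i=1$ and $\sum w_i\mu_i\mu_i^\top=I/d$. For $c<1$ and an isotropic source $f\in L_2(\mathbb R^d)$, the scalar flux is given by
$$\hat\varphi=\frac{\hat K\hat f}{1-c\hat K},\qquad\hat K(\xi)=\sum_j\frac{w_j}{1+i\mu_j\cdot\xi}=\sum_j\frac{w_j}{1+(\mu_j\cdot\xi)^2}.$$
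The norm of Section 4.4 becomes $\|g\|_Z^2=c\int(1-c\hat K)|\hat g|^2$.

An *$n$-solve method* starts from $g_0=f$ and computes
$$g_l=(\mathbf a_l\cdot\nabla+s_l)^{-1}\sum_{j<l}\gamma_{lj}g_j,\qquad l=1,\dots,n,$$
with $\mathbf a_l\in\mathbb S$, $\operatorname{Re}s_l>0$ and $\gamma_{lj}\in\mathbb C$. It returns a linear combination $\tilde\varphi$ of $g_0,\dots,g_n$. All parameters may depend on $f$ and $c$ in any way, and the directions need not be ordinates.

This class contains generalised source iteration with any sequence of parameters, Krylov methods preconditioned by such sweeps, and the solver of Theorem 4.6. The proof below adapts the potential-theoretic argument for Zolotarev's problem [8, 2] to the complex zeros of $1-c\hat K$.

**Theorem 5.1.** *There is an absolute constant $M_0\ge10$ with the following property. Suppose that*
$$\mathcal L:=\log\frac1{M_0^2\sqrt{1-c}}>0 .$$
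*Then there is a real source $f\ne0$, depending only on $c$ and the quadrature, such that every $n$-solve method with $\|\varphi-\tilde\varphi\|_Z\le\delta\|\varphi\|_Z$ satisfies*
$$n+N\ge\pi^{-2}\,\mathcal L\,\log(1/\delta).\tag{5.1}$$
*Suppose in addition that the pairs $(\mathbf a_l,s_l)$ and $(\mu_j,1)$ together take at most $k$ distinct values, and that $\delta\le1/(16k+16)$. Then*
$$n+N\ge\tfrac14\big(4M_0^2\sqrt{1-c}\,\big)^{-1/(4k+4)}.\tag{5.2}$$

*Proof.* Put $\epsilon=\sqrt{1-c}$. Write $\xi=(\rho\mathbf e,z)$, where $\mathbf e$ is a unit vector in $\mathbb R^{d-1}$.

*Step 1: complex zeros at every scale.* For complex $\xi$ with $|\xi|\le\frac12$, we have $\hat K(\xi)=1-\xi\cdot\xi/d+O(|\xi|^4)$ with an absolute constant. The hypothesis implies $c\ge\frac12$. Hence, for complex $\rho$ and $\zeta$ with $0<|\rho|\le\frac15$ and $|\zeta|\le2$,
$$\frac d{c\rho^2}\big(1-c\hat K(\rho\mathbf e,\rho\zeta)\big)=1+\zeta^2+O\big(\epsilon^2|\rho|^{-2}+|\rho|^2\big).$$
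Fix $M_0$ large, and let $M_0\epsilon/2\le|\rho|\le2/M_0$. By Rouché's theorem, the left side has exactly one zero $\zeta(\rho,\mathbf e)$ in the disc $|\zeta-i|<\frac18$. This zero is holomorphic in $\rho$ and continuous in $\mathbf e$.

For real $\rho$ in $\mathcal I=[M_0\epsilon,1/M_0]$, Cauchy's estimate gives $|\rho\,\partial_\rho\zeta|\le\frac14$. Set $z_0=\rho\zeta$ and $\eta=\operatorname{Im}z_0$. Then
$$\frac78\le\frac\eta\rho\le\frac98,\qquad\frac12\le\frac{\partial\log\eta}{\partial\log\rho}\le2.\tag{5.3}$$

*Step 2: the source.* Define a probability measure on $\mathbb R^d$ as follows. Choose $\rho\in\mathcal I$ with law $d\rho/(\mathcal L\rho)$, and choose $\mathbf e$ uniformly. Then choose $z\in\mathbb R$ with the Poisson density $\eta/(\pi|z-z_0|^2)$. This measure has a Lebesgue density $\varpi$. The density is even, because $z_0(\rho,-\mathbf e)=-\overline{z_0(\rho,\mathbf e)}$. Define real functions $q,f\in L_2$ by
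$$\hat q=\Big(\frac{\varpi}{1-c\hat K}\Big)^{1/2},\qquad\hat f=(1-c\hat K)\hat q .$$
Then $q=f+c\varphi$ and $\hat\varphi=\hat K\hat q$. Consequently $\|\varphi\|_Z^2\le\|q\|_Z^2=c$.

The output $\tilde\varphi$ has Fourier transform $U\hat f$. Here $U$ is a linear combination of products of the factors $(s_l+i\mathbf a_l\cdot\xi)^{-1}$, with each index $l$ occurring at most once in each product. Thus $c(\varphi-\tilde\varphi)$ has transform $G\hat q$, where
$$G=1-(1+cU)(1-c\hat K).$$
The accuracy assumption gives $\int|G|^2\varpi\le c^2\delta^2$, and hence $\int|G|\varpi\le\delta$.

*Step 3: the poles.* Append the pairs $(\mathbf a_{n+j},s_{n+j})=(\mu_j,1)$ for $1\le j\le N$. Fix $\rho\in\mathcal I$ and $\mathbf e$. As a function of $z$, $G$ is rational and bounded on $\mathbb R$. Each index $l\le n+N$ contributes at most one simple pole $z_l$, and none if the last component $a_{l,d}$ vanishes. Its height is
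$$y_l=\operatorname{Im}z_l=\operatorname{Re}s_l/a_{l,d},$$
which does not depend on $\rho$ or $\mathbf e$. Products and sums below run over the indices with $y_l>0$.

If $\eta$ differs from every $y_l$, then $U$ is finite at $z_0$, so $G(z_0)=1$. The function $G\prod_l(z-z_l)/(z-\bar z_l)$ is bounded and holomorphic in the upper half-plane, and has modulus $|G|$ on $\mathbb R$. Poisson's formula at $z_0$ gives
$$\int_{\mathbb R}|G|\,\frac{\eta\,dz}{\pi|z-z_0|^2}\ \ge\ \prod_l\frac{|z_0-z_l|}{|z_0-\bar z_l|}\ \ge\ \prod_l\frac{|\eta-y_l|}{\eta+y_l}.$$
Writing $\mathbb E$ for the average over $\rho$ and $\mathbf e$, we conclude that
$$\delta\ \ge\ \mathbb E\prod_l\frac{|\eta-y_l|}{\eta+y_l}.\tag{5.4}$$

*Step 4: counting.* By (5.3), for every $y>0$,
$$\mathbb E\log\frac{\eta+y}{|\eta-y|}\le\frac2{\mathcal L}\int_0^\infty\log\frac{x+1}{|x-1|}\,\frac{dx}x=\frac{\pi^2}{\mathcal L}.$$
Jensen's inequality applied to (5.4) gives $\delta\ge\exp(-\pi^2(n+N)/\mathcal L)$, which is (5.1).

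For (5.2) we may assume $\mathcal L\ge2\log4$, since otherwise its right side is less than one. Put $g=(\mathcal L-\log4)/(k+1)$. For each $\mathbf e$, the range of $\eta$ contains $[2M_0\epsilon,1/(2M_0)]$. There are at most $k$ distinct heights, so the range of $\log\eta$ contains an open interval of length $g$ that avoids every $\log y_l$.

On the middle half of this interval, each factor in (5.4) is at least $\tanh(g/8)$. By (5.3), this middle half has probability at least $g/(4\mathcal L)\ge1/(8k+8)$. Hence $\tanh(g/8)^{n+N}\le\frac12$. Bernoulli's inequality and the bound $1-\tanh x\le2e^{-2x}$ give $n+N\ge\frac14e^{g/4}$, which is (5.2). ∎

The proof needs $d\ge2$, since it is the transverse frequency $\rho$ that produces a zero at every scale. In one dimension the operator $\lambda-\partial_x^2$ factorises into two transport operators.

**Corollary 5.2.** *Fix $c$, the quadrature and $f$ as in Theorem 5.1. Consider the DGFEM on the cubes $(-i,i)^d$, with source $\Pi f$ and zero inflow data, on meshes which satisfy (3.1) uniformly and have $h\to0$ as $i\to\infty$. Suppose that on each cube an $n$-solve method, using the discrete solves $(T_{\mathbf a}+s)^{-1}$, attains relative accuracy $\delta$ in $\|\cdot\|_Z$. Suppose also that, as $i\to\infty$, its coefficients remain bounded and its shifts remain in a compact subset of $\{\operatorname{Re}s>0\}$. Then (5.1) holds.*

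*Proof.* Pass to a subsequence along which all parameters converge. Let $\chi\in C_c^\infty(\mathbb R^d)$, take $i$ large, and put
$$e=(T_{\mathbf a}+s)^{-1}\Pi(\mathbf a\cdot\nabla+s)\chi-\Pi\chi .$$
Lemma 3.1 for $T_{-\mathbf a}=T_{\mathbf a}^*$ gives
$$\operatorname{Re}s\,\|e\|^2+|e|_{T_{\mathbf a}}^2\le\sqrt2\,|e|_{T_{\mathbf a}}\|\chi-\Pi\chi\|_{\partial\mathcal T}.$$
Hence $\|e\|\to0$ by (3.1).

The discrete solves have norm at most $1/\operatorname{Re}s$, and $(\mathbf a\cdot\nabla+s)C_c^\infty$ is dense in $L_2$. So the discrete solves, composed with $\Pi$ and extended by zero, converge strongly to those on $\mathbb R^d$. The same then holds for $Z$ and, by the Neumann series, for $Z^{-1}$. The accuracy assumption passes to the limit, and Theorem 5.1 applies. ∎

The solver of Theorem 4.6 meets these hypotheses. For large $i$ its shifts do not depend on $i$, and the conjugate gradient coefficients are controlled by the spectral bounds. Within this class of methods, and for fixed $N$, the number of directional solves needed uniformly in the mesh and the size of the domain is therefore
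$$\Theta\Big(\log\frac1{1-c}\,\log\frac1\delta\Big)\qquad\text{as }c\to1,\quad 0<\delta\le\tfrac12 .$$

## 6. Implementation

To apply $B$ to $f$, set $f_J=f$ and compute $f_{j-1}=Q_j^mf_j$ for $j=J,\dots,1$. Then set $g_0=\Lambda_0^{-1}f_0$ and compute
$$g_j=\Lambda_j^{-1}f_j+Q_j^mg_{j-1},\qquad j=1,\dots,J.$$
The result is $Bf=g_J$. Only $O(J+1)$ spatial vectors are stored, and every level uses the same mesh and the same $2d$ sweep orderings.

For the residual $r$ of (4.6), the conjugate gradient method computes $(Br,r)$ at each step. By Theorem 4.6, $\beta\sigma^2(Br,r)$ is equivalent to $\|\varphi-\varphi^{(n)}\|_Z^2$. It is therefore a two-sided *a posteriori* estimate of the scalar flux solver error, with constants independent of $c$, $h$ and $\sigma L$.

The proofs do not give useful numerical values for $C$ or $m_0$, and we report no computations. The operator $B$ is symmetric positive definite for every $m\ge1$, so the iteration converges for every choice of $m$. The uniform rate is proved only for $m\ge m_0$.

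## 7. Conclusions

Varying the parameter of generalised source iteration reduces the cost of a sweep-based solver from a power of $(1-c)^{-1}$ to a logarithm, on the meshes and for the media considered here. For fixed ordinates, Theorem 5.1 and Corollary 5.2 show that no choice of constant shifts improves this order uniformly in the size of the domain.

Several cases remain open. For optically thick cells we need quasi-uniform simplicial meshes, and the constants depend on the polynomial degree. The bound of Corollary 4.7 deteriorates with the material contrast and for forward-peaked scattering, and it does not cover voids. Poly-energetic problems with high-order approximation in energy have not been treated.
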